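# The Capacity of a Reasoning Step: Optimal Test-Time Scaling in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Longer chain-of-thought (CoT) does not always give better answers. For a linear attention layer pretrained on $M$ regression tasks in dimension $D$, Takanami and Pehlevan predict that CoT diverges when $M/D$ is below a threshold. We determine how far this behavior can be improved by changing the prompt between steps. We allow arbitrary adaptive prompts, provided that the layer is a black box and the answer is computed from its updates, read with polynomially small noise. At every depth $t=o(M/\log D)$, the optimal excess error decays as $(1-q)^{(1+o(1))t}$. We find $q$ in closed form for the ridgeless layer when $M/D>1$. When $M/D<1$, we find it for the best rotation-equivariant layer that acts within the spans of its training data. Neither law has a phase transition. For $\sqrt{D\log D}\ll M\ll D$, the depth needed for a fixed accuracy is inversely proportional to $M$, with a sharp constant. Finally, a fresh random rotation of the prompt at each step, with a suitable step size, makes the expected error nonincreasing for any number of pretraining tasks.

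## 1 Introduction

CoT lets a model spend more computation on a problem without further training [3]. How much this achieves depends on what the model has already learned. A basic question is therefore whether additional steps can make up for missing pretraining data, and at what price.

Takanami and Pehlevan [1] study this question in a solvable model. A linear attention layer learns a preconditioner $A$ from finitely many regression tasks and applies it repeatedly to a new task. With unlimited pretraining and enough context, the error decays exponentially. Below a critical number of tasks, they predict that iteration amplifies the estimation error in $A$ and the model overthinks.

Their analysis concerns one way of using the layer, in which every step presents the same examples in the same coordinates. It does not say whether the threshold belongs to the pretrained model or to this procedure. Nor is it clear that finite pretraining imposes any limit once prompts can be chosen freely, since the layer is deterministic and its outputs are real vectors.

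We treat the layer as a communication channel whose noise was fixed during pretraining, and we compute its capacity. We obtain the following results.

- **An optimal scaling law.** For the ridgeless layer with $M/D>1$, we determine the best error exponent over all black-box prompting strategies, at depths $o(D/\log D)$ and polynomial precision. The lower bound applies even when the prompts are written with knowledge of the solution (Theorem 1).
- **The limit of better pretraining.** For $M/D<1$, we also optimize over all layers, linear or not, that read and write only in the spans of the training data and do not depend on the choice of coordinates (Theorem 2).
- **Removal of overthinking.** Random rotations and a suitable step size make the expected error nonincreasing, in finite dimension and at every depth. With more than one example per dimension, a single pretraining task suffices for convergence (Theorem 3).
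- **An exchange rate between tasks and steps.** For $\sqrt{D\log D}\ll M\ll D$ and a fixed target accuracy, we determine the necessary and sufficient value of the product $Mt$ (Corollary 5).

**Impact statement.** This is a mathematical study of a synthetic model, and we foresee no direct societal harm.

## 2 Related Works

**CoT in in-context regression.** Iterative weight prediction as a model of CoT is developed in [4, 5]. The closest work is [1], whose pretraining model we adopt. Its sequel [2] derives phase transitions under CoT supervision. Cai and Cao [6] show that training on the population loss can produce momentum, and [7] studies overthinking in stable loops. These works analyze particular inference dynamics. We bound every use of a finitely pretrained layer.

**Randomization, feedback, and query lower bounds.** Presenting a problem in several coordinate systems is used in practice, for example in TabPFN [8]. Our analysis of random rotations is the usual second-moment calculation for random-direction descent [9]. The strategy that attains our bound adapts the feedback scheme of Schalkwijk and Kailath [10].

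Bit budgets are known to limit the convergence rate of gradient methods [11]. Here the limit comes from pretraining and does not depend on the precision exponent. Channels with an unknown matrix are studied in noncoherent communication [12]. Our channel also has feedback, and its matrix is produced by a learning algorithm. We borrow the lazy sampling of a hidden rotation from matrix–vector lower bounds [13–15]. Lower bounds based on a learner's rotational invariance appear in [16].

## 3 Model

**Training data.** For $\mu=1,\dots,M$, draw $w_\mu\sim N(0,I_D)$ and a matrix $X_\mu\in\mathbb R^{D\times L}$ with independent $N(0,1/D)$ entries. The labels are $y_\mu=X_\mu^\top w_\mu+N(0,\sigma^2I_L)$. Put

$$\alpha=\frac LD,\qquad \tau=\frac MD,\qquad c=1+\frac{1+\sigma^2}{\alpha},\qquad v_\mu=\frac{X_\mu y_\mu}{\alpha}.$$

Let $V$ and $W$ be the $D\times M$ matrices with columns $v_\mu$ and $w_\mu$. We write $P_V$ for the orthogonal projection onto the range of $V$, and $P_V^\perp=I-P_V$.

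**Architecture.** Given examples $(x_l,y_l)$ and an estimate $z$, the layer of [1] returns $z+Au$, where

$$u=\frac1\alpha\sum_l x_l\,(y_l-x_l^\top z).$$

Pretraining with ridge parameter $\lambda$ gives

$$A_\lambda=WV^\top\Big(VV^\top+\frac{\lambda M}{2}I\Big)^{-1},\qquad A_0=WV^+.$$

**Strategies at inference.** The test task $(X,y)$ is an independent task with noiseless labels $y=X^\top w$. Write $S=XX^\top$. A *strategy* consists of a writer and a reader who share a random seed. Neither sees $A$ or the pretraining data.

At call $j$, the writer composes any prompt from $(X,y)$, the seed, and the earlier outputs. This amounts to choosing a vector $u_j$. The output is the update

$$o_j=Au_j+D^{-K}\zeta_j,\qquad \zeta_j\sim N(0,I_D)\text{ independent}. \tag{1}$$

Here $K\ge2$ is any fixed constant, and we require $\mathbb E\|u_j\|^2\le D^K$. After $t$ calls, the reader computes $\hat w_t$ from the outputs and the seed.

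The small noise prevents a single real number from encoding the answer. Passing only the update prevents the residual connection from copying it. The class covers the CoT of [1], momentum, restarts, voting, selection of examples, changes of coordinates, and synthetic examples.

**Span layers.** Let $\mathcal G$ be the Gram matrix of the columns of $V$ and $W$, together with any independent training randomness. A *span layer* replaces $Au_j$ in (1) by

$$\Phi_j(u_j)=W\,\phi_j(V^\top u_j,\mathcal G),\qquad \|\Phi_j(u)\|\le D^K\|u\|,$$

for arbitrary measurable maps $\phi_j$. Ridge regression has this form. So does stochastic gradient descent from $A=0$, with momentum or weight decay, because its gradients are combinations of the matrices $(Av_\mu-w_\mu)v_\mu^\top$.

**Evaluation.** The error is $\mathcal E_t=\mathbb E\|w-\hat w_t\|^2/D$. The Bayes error given $(X,y)$ is $\mathcal E_B=(1-\alpha)_+$.

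Expectations over pretraining are conditioned on the event $\Omega$ that the estimates in Lemma 7 hold. This event is rotation invariant and has probability $1-o(1)$. The unconditional excess error is at least $\mathbb P(\Omega)$ times the conditional one, so the lower bounds carry over.

**High-dimensional limit.** We let $D\to\infty$ with $\sigma$ fixed, $\alpha$ tending to a positive limit, and $\tau$ tending to a finite limit, possibly zero. Conditions such as $\tau>1$ refer to these limits.

## 4 Precise characterization of the optimal test-time error

We first consider the ridgeless layer with $\tau>1$, the setting of the phase diagram in [1].

**Theorem 1.** *Let $A=A_0$, $\tau>1$, and $1\le t=o(D/\log D)$. The infimum of the error over all strategies is*

$$\mathcal E_B+(1-\mathcal E_B)\,(1-q_1)^{(1+o(1))t},\qquad q_1=\frac{\alpha(\tau-1)}{\alpha(\tau-1)+1+\sigma^2}.$$

The decay is exponential for every $\tau>1$, and the exponent is analytic across the threshold of [1]. For long contexts, the optimal factor per step is

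$$1-q_1\sim\frac{1+\sigma^2}{(\tau-1)\,\alpha}.$$

The factor found in [1] for unlimited pretraining is asymptotic to $4/\alpha$. At finite $\tau$, no strategy improves this order in $\alpha$.

The next result also allows the pretraining algorithm to change.

**Theorem 2.** *Let $\tau<1$ and $1\le t=o(M/\log D)$. The infimum of the error over all span layers and all strategies is*

$$\mathcal E_B+(1-\mathcal E_B)\,(1-q_2)^{(1+o(1))t},\qquad q_2=\frac{\tau\,(1+(c-2)\tau)}{c-\tau}.$$

*This exponent is attained by the linear layer $P_WP_V$. If $M=o(D)$, it is also attained by $A_\lambda$ for every fixed $\lambda\ge0$.*

Both constants are asymptotic values of the *alignment*

$$q(A)=\frac{(\operatorname{Tr}A)^2}{D\,\|A\|_F^2},$$

the squared cosine between $A$ and the identity. The proofs show that a call conveys at most $(1+o(1))\frac D2\log\frac1{1-q}$ nats about the task, on average, whatever the value of $K$.

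The difficulty is that the error in $A$ is the same at every call, so the writer might learn it and cancel it. We compare the distance of each new output from two subspaces: the span of the vectors that the writer has sent or received, and the span of the earlier outputs. Rotational symmetry bounds the information by the logarithm of the ratio of these distances (Appendix B). Appendices C and D bound this ratio for every strategy, and Appendix E gives the matching construction.

## 5 Test-time scaling without overthinking

The construction in Appendix E lets the writer process the data. We now show that much of its benefit comes from an operation that never inspects the data.

### 5.1 Rotated CoT

At step $j$, draw an independent Haar orthogonal matrix $U_j$. Present the examples $(U_jx_l,y_l)$ with the estimate $U_j\hat w_{j-1}$, and rotate the update back. With exact outputs, as in [1], this gives

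$$\hat w_j=\hat w_{j-1}+\eta\,U_j^\top AU_j\,X(y-X^\top\hat w_{j-1}),\qquad \hat w_0=0. \tag{2}$$

**Theorem 3.** *Fix any $D$, $X$, $w$, $\bar s>0$, and any $A$ with $\operatorname{Tr}A\ne0$. Let $\eta=\operatorname{Tr}A/(\bar s\|A\|_F^2)$ and $q=q(A)$. Then $e_j=w-\hat w_j$ satisfies*

$$\mathbb E\big[\|e_j\|^2\mid e_{j-1}\big]=(1-q)\|e_{j-1}\|^2+q\,\|(I-S/\bar s)e_{j-1}\|^2. \tag{3}$$

*Hence the expected error is nonincreasing whenever $\|S\|\le2\bar s$. For Gaussian $X$ with $\alpha>1$ and $\bar s=\alpha+1$, with probability $1-o(1)$, every step multiplies it by at most*

$$1-(1-o(1))\,q\,\Big(\frac{\alpha-1}{\alpha+1}\Big)^2.$$

In mean square, a rotated step acts like an exact gradient step taken with probability $q$. At $q=1$, the rate is the one found in [1] for unlimited noiseless pretraining.

The hypothesis $\operatorname{Tr}A_\lambda\ne0$ holds almost surely for every $M\ge1$. Indeed, this trace is a rational function of the data that is positive when $V=W$.

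A smaller step cannot replace the rotations. Without them, the iterates remain in the range of $W$, and the error is at least $1-M/D$. With them, $M=1$ gives $q\sim1/(cD)$, so error $\epsilon$ is reached in $O(D\log(1/\epsilon))$ steps when $\alpha>1$.

### 5.2 Rotation at the original step size

Keeping $\eta=1/\alpha$ isolates the effect of the rotations.

**Proposition 4.** *Let $A=A_0$, $\tau>1$, and $\eta=1/\alpha$ in (2). Put $\Delta=(\alpha+1+2\sigma^2)^2-4\alpha$ and*

$$\tau_{\rm rot}=1+\frac{(1+\sigma^2)\,(\alpha+1+2\sigma^2-\sqrt\Delta)}{2\alpha}.$$

*As $t\to\infty$, the limit $\lim_D\mathcal E_t$ grows exponentially if $\tau<\tau_{\rm rot}$. If $\tau>\tau_{\rm rot}$, it converges to $\mathcal E_B(\tau-1)/(\tau-\tau_{\rm rot})$. Moreover, $\tau_{\rm rot}\le2$ for all $\alpha$ and $\sigma$.*

At $\sigma=0$ we have $\tau_{\rm rot}=1+\min(1,1/\alpha)$, whereas the threshold of [1] diverges as $\alpha\to1$.

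### 5.3 The few-task regime

When $M=o(D)$, we have $q_2\sim M/(cD)$. Depths of order $D/M$ lie in the range of Theorem 2 once $M\gg\sqrt{D\log D}$. This gives the following law.

**Corollary 5.** *Let $\sqrt{D\log D}\ll M\ll D$ and fix $\epsilon\in(0,1)$. Over all span layers and strategies, the least depth at which $\mathcal E_t-\mathcal E_B\le\epsilon(1-\mathcal E_B)$ satisfies*

$$M\,t=(1+o(1))\Big(1+\frac{1+\sigma^2}{\alpha}\Big)D\log\frac1\epsilon .$$

Halving the number of pretraining tasks therefore doubles the required depth. For $\alpha>1$, rotated CoT with $A_\lambda$ is within the factor $\big(\frac{\alpha+1}{\alpha-1}\big)^2$ of this bound, on the event of Theorem 3. The noise in (1) adds only $O(tD^{-2K})$ to its error. For long contexts, prompts written with knowledge of the solution are thus hardly better than random rotations.

## 6 Conclusion

In this model, overthinking can be removed at test time. What finite pretraining fixes is the information that one step can convey. We computed this capacity for the ridgeless layer and for the best span layer, and it gives a sharp exchange rate between pretraining tasks and reasoning depth.

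**Limitations.** The results rely on isotropic Gaussian data and black-box access. The lower bounds stop at depth $o(M/\log D)$. Some such limit is to be expected, since $D$ calls reveal a linear layer almost exactly. We do not determine the optimum for $\lambda>0$ with $\tau\ge1$, or the exact optimum among writers that cannot process the data.

## References

1. K. Takanami and C. Pehlevan. An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217, 2026.
2. K. Takanami and C. Pehlevan. How does chain-of-thought supervision teach models to reason? A theoretical analysis. arXiv:2611.01740, 2026.
3. J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. NeurIPS, 2022.
4. J. Huang, Z. Wang, and J. D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. ICLR, 2025.
5. A. Javanmard, B. Mirzasoleiman, and V. Mirrokni. Understanding the role of training data in test-time scaling. ICLR, 2026.
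6. Y. Cai and Y. Cao. Transformers with CoT discover heavy-ball acceleration through training. arXiv:2610.31089, 2026.
7. When looping breaks benign overfitting: Spectral sharpening and statistical overthinking in looped transformers. arXiv:2612.33405, 2026.
8. N. Hollmann, S. Müller, K. Eggensperger, and F. Hutter. TabPFN: A transformer that solves small tabular classification problems in a second. ICLR, 2023.
9. Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.
10. J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. IEEE Trans. Inf. Theory, 1966.
11. C.-Y. Lin, V. Kostina, and B. Hassibi. Differentially quantized gradient methods. arXiv:2002.02508.
12. L. Zheng and D. Tse. Communication on the Grassmann manifold. IEEE Trans. Inf. Theory, 2002.
13. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.
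14. M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
15. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
16. A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
17. S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

We use Gaussian concentration, net arguments, and the usual bounds on extreme singular values of Gaussian matrices [18]. We also use the following standard fact [14, 17].

**(H)** Suppose a Haar orthogonal matrix $R$ is queried adaptively through products $Rx$ and $R^\top x$. Given the answers, $R$ is uniform among the orthogonal matrices consistent with them.

Constants may depend on $K$, $\sigma$, and the limits of $\alpha$ and $\tau$.

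## A Structure of the pretraining sample

**Lemma 6.** *There are random scalars $a_\mu,b_\mu$ and a standard Gaussian matrix $Z=(z_1,\dots,z_M)$, independent of $\mathcal A=(V,a,b)$, such that*

$$w_\mu=a_\mu v_\mu+b_\mu P_{v_\mu}^\perp z_\mu. \tag{4}$$

*With probability $1-O(D^{-5})$, uniformly in $\mu$,*

$$a_\mu=1/c+o(1),\qquad b_\mu^2=1-1/c+o(1),\qquad \|v_\mu\|^2=(c+o(1))D.$$

*Proof.* Drop the index $\mu$ and first let $\sigma>0$. Put $x=Xy/\|y\|$ and $\nu=\sigma^2+\|w\|^2/D$. For fixed $y$, rotate $\mathbb R^L$ so that $y$ lies on the first axis, and integrate out the other $L-1$ columns of $X$. The density of $w$ given $(y,x)$ is then proportional to

$$e^{-\|w\|^2/2}\;\nu^{-(L-1)/2}\;e^{-(\|y\|-\langle x,w\rangle)^2/2\sigma^2}.$$

Draw $k=\chi^2_{L-1}/(D\nu)$ using an independent chi-square variable. As a function of $w$, the density of $k$ is proportional to $\nu^{(L-1)/2}e^{-k\|w\|^2/2}$. The powers of $\nu$ cancel. Thus, given $(v,k,\langle v,w\rangle)$,

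$$P_v^\perp w\sim N\big(0,(1+k)^{-1}P_v^\perp\big).$$

Take $a=\langle v,w\rangle/\|v\|^2$ and $b=(1+k)^{-1/2}$. Define $z$ by adding an independent standard normal component along $v$ to $P_v^\perp w/b$. All these variables converge almost surely as $\sigma\downarrow0$, which gives the case $\sigma=0$.

Chi-square concentration gives

$$\|w\|^2\sim D,\quad \|y\|^2\sim(1+\sigma^2)L,\quad \langle v,w\rangle=\langle y,X^\top w\rangle/\alpha\sim D,\quad k\sim1/(c-1).$$

Given $(w,y)$, the vector $P_w^\perp v$ is Gaussian with covariance $\|y\|^2P_w^\perp/(\alpha^2D)$. Hence $\|v\|^2\sim cD$. All relative errors are $O(\sqrt{\log D/D})$ with probability $1-O(D^{-6})$, so a union bound applies. ∎

The directions $\hat v_\mu=v_\mu/\|v_\mu\|$ are independent and uniform. Multiplying them by independent $\chi_D$ variables gives a standard Gaussian matrix $\Gamma$, independent of $Z$. In particular, $\hat V=(\hat v_\mu)$ has norm $O(1)$. Removing the projections in (4) changes $W$ by $O(\sqrt{\log D})$ in operator norm. Consequently, with probability $1-O(D^{-5})$,

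$$\|V-\sqrt c\,\Gamma\|+\|W-W'\|=o(\sqrt D),\qquad W'=\frac{\Gamma+\sqrt{c-1}\,Z}{\sqrt c}. \tag{5}$$

For $\tau>1$, put

$$\beta=\frac{c-1}{c^2(\tau-1)},\qquad\text{so that}\qquad q_1=\frac1{1+c^2\beta}.$$

**Lemma 7.** *The following hold with probability $1-o(1)$.*

1. *If $\tau>1$, then $\|A_0\|=O(1)$, $\operatorname{Tr}A_0\sim D/c$, and $\|A_0\|_F^2\sim(c^{-2}+\beta)D$.*
2. *If $\tau<1$ and $M\gg\log D$, then $\operatorname{Tr}(P_WP_V)=\|P_WP_V\|_F^2\sim q_2D$.*
3. *If $M=o(D)$ and $\lambda\ge0$ is fixed, then $\|A_\lambda\|=O(1)$ and $\operatorname{Tr}A_\lambda\sim\|A_\lambda\|_F^2\sim M/c$.*

*Proof.* (1) By (5), $A_0=(I+\sqrt{c-1}\,Z\Gamma^+)/c+o(1)$ in operator norm. The diagonal entries of $(\Gamma\Gamma^\top)^{-1}$ are reciprocals of $\chi^2_{M-D+1}$ variables, so $\|\Gamma^+\|_F^2\sim1/(\tau-1)$. Conditioning on $\Gamma$ gives $\operatorname{Tr}(Z\Gamma^+)=o(D)$ and $\|Z\Gamma^+\|_F^2\sim D/(\tau-1)$.

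(2) Replacing $(V,W)$ by $(\Gamma,W')$ changes each projection by $o(1)$ in norm, and hence the trace by $o(M)$. Condition on $\Gamma$, and let $e_1,\dots,e_{D-M}$ be an orthonormal basis of the complement of its range. Put

$$r_k=W'^\top e_k\sim N(0,(1-1/c)I_M),\qquad \Sigma_k=W'^\top W'-r_kr_k^\top.$$

These two variables are independent. The Sherman–Morrison formula gives

$$M-\operatorname{Tr}(P_{W'}P_\Gamma)=\sum_k\frac{x_k}{1+x_k},\qquad x_k=r_k^\top\Sigma_k^{-1}r_k.$$

All eigenvalues of $\Sigma_k$ are of order $D$, except with exponentially small probability. For the lower bound, a fixed unit vector $x$ has $\|P_{e_k}^\perp W'x\|\le2\delta\sqrt D$ with probability at most $(C\delta)^{D-1}$. A net of size $(C/\delta)^M$ then suffices for small $\delta$.

Since $W'$ is standard Gaussian, interlacing gives $\operatorname{Tr}\Sigma_k^{-1}\sim M/(D-M)$. Since $M\gg\log D$, we obtain $x_k\sim(1-1/c)\tau/(1-\tau)$ uniformly in $k$. Therefore

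$$\frac{\operatorname{Tr}(P_WP_V)}D=\tau-(1-\tau)\frac{(c-1)\tau}{c-\tau}+o(\tau)=q_2+o(\tau).$$

Finally, $q_2\ge\tau/c$, so the error is $o(q_2)$.

(3) Up to errors of norm $o(D)$, we have $V^\top V=cDI$ and $V^\top W=W^\top W=DI$. Substitute these into $A_\lambda=W(V^\top V+\frac{\lambda M}2I)^{-1}V^\top$. ∎

## B Reduction of the error to a ratio of distances

Fix a strategy. At call $j$, choose a unit vector $f_j$, orthogonal to $f_{<j}$ and $o_{<j}$, such that

$$u_j\in T_j:=\operatorname{span}(f_1,\dots,f_j,o_1,\dots,o_{j-1}).$$

The choice is a function of the writer's information. Put

$$O_j=\operatorname{span}(o_1,\dots,o_j),\qquad d_j=\operatorname{dist}(o_j,T_j),\qquad d_j'=\operatorname{dist}(o_j,O_{j-1}).$$

The noise ensures that $\dim T_j=2j-1$ almost surely.

### B.1 The frame of the layer

Write the pretraining sample as $R$ times a copy of the sample, where $R$ is an independent Haar matrix. Every layer we consider commutes with this change of coordinates. A vector is *in the frame of the layer* after multiplication by $R^\top$. The distances $d_j,d_j'$ are the same in both frames. In the frame of the layer, the noises remain standard Gaussian and independent of $R$.

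**Lemma 8.** *The interaction can be realized with independent standard Gaussian vectors $g_1,\dots,g_t$, independent of the copy and its noises, so that the following hold.*

1. *In the frame of the layer, $f_j$ is the normalized component of $g_j$ orthogonal to $g_{<j}$ and $o_{<j}$.*
2. *In that frame, $u_j$ is a linear combination of $g_{\le j}$ and $o_{<j}$. Its coefficients depend only on their Gram matrix and on randomness independent of the copy, the noises, and the $g_i$.*
3. *In the original frame, the direction of $P_{T_j}^\perp o_j$ is uniform given the writer's information, $P_{T_j}o_j$, and $d_j$.*

*Proof.* Each call makes two queries to $R$. The first carries $f_j$ into the frame of the layer. The second carries the new direction of the output back. By (H), each answer is a uniform unit vector orthogonal to the vectors already matched.

Generate the first answer by projecting $g_j$, and the second by projecting another independent Gaussian vector $g_j'$. This gives (1) and (3). By induction, the Gram matrix in (2), together with the $g_i'$, the test task, and the seed, determines the interaction in the original frame up to $u_j$. This gives (2). ∎

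### B.2 The information bound

**Lemma 9.** *Let $t\le D/8$ and $0<\theta\le1$. Suppose that $\prod_{j\le t}(d_j/d_j')^2\ge\theta^t$ with probability $1-O(D^{-4})$. Then*

$$\mathcal E_t-\mathcal E_B\ge(1-\mathcal E_B)\,\theta^t\exp\big(-Ct^2\log D/D\big).$$

*Proof.* All entropies are conditional on the seed. Let $T$ be a subspace of dimension $k$. Write a random vector $o$ in terms of $p=P_To$, $d=\operatorname{dist}(o,T)$, and a direction in $T^\perp$. Polar coordinates give

$$h(o)\le h(p,d)+(D-k-1)\,\mathbb E\log d+\log|\mathbb S^{D-k-1}|, \tag{6}$$

with equality when the direction is conditionally uniform.

We first control the lower-order terms. For a Gaussian density $\varphi$ on $\mathbb R^n$ with identity covariance and any mean, the norm has density at most $\int\|\nabla\varphi\|\le\sqrt n$. This follows by applying the divergence theorem to $\varphi(x)x/\|x\|$ outside a ball.

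Now condition on $T_j$ and the noiseless output. Then $P_{T_j}o_j$ is Gaussian with variance $D^{-2K}$ per coordinate. The distance $d_j$ is independent of it and has density at most $D^{K+1/2}$. Hence

$$h(P_{T_j}o_j,d_j\mid o_{<j},X,y)\ge-Ct\log D.$$

In the other direction, $\mathbb E\|o_j\|^2\le D^{O(1)}$ gives

$$h(P_{O_{j-1}}o_j,d_j'\mid o_{<j})\le Ct\log D.$$

The density and moment bounds also show that $\log d_j$ and $\log d_j'$ have $L^2$ norm $O(\log D)$, since $d_j\le d_j'\le\|o_j\|$.

Apply (6) with $T=O_{j-1}$, given $o_{<j}$. Apply it again with $T=T_j$, given $(o_{<j},X,y)$, where Lemma 8(3) gives equality. The logarithms of the sphere areas differ by $O(t\log D)$. Subtracting and summing over $j$ gives

$$I:=I(X,y\,;o_1,\dots,o_t)\le D\sum_j\mathbb E\log\frac{d_j'}{d_j}+Ct^2\log D.$$

By Cauchy–Schwarz, the exceptional event contributes $O(t\log D/D)$. Therefore

$$I\le\frac{Dt}2\log\frac1\theta+Ct^2\log D.$$

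Let $\bar w=\mathbb E[w\mid X,y]=P_Xw$ and $n=\min(L,D)=(1-\mathcal E_B)D$. The law of $\bar w$ is rotation invariant, and $\|\bar w\|^2\sim\chi_n^2$. Formula (6) and Stirling's formula give $h(\bar w)=\frac D2\log(2\pi e\,n/D)-O(\log D)$. Since the Gaussian maximizes entropy at a given second moment,

$$\mathcal E_t-\mathcal E_B=\frac{\mathbb E\|\bar w-\hat w_t\|^2}D\ge\frac1{2\pi e}\exp\Big(\frac2D\big(h(\bar w)-I\big)\Big).$$

Substitution proves the claim. ∎

In both theorems, $t\log D/D=o(q)$ and $q$ is bounded away from one. It therefore suffices to verify the hypothesis of Lemma 9 with $\theta=1-(1+o(1))q$. Appendices C and D do this in the frame of the layer.

## C Lower bound in Theorem 1

We estimate probabilities without conditioning on $\Omega$. Restoring that conditioning costs a factor $1+o(1)$.

Let $\Psi=\operatorname{diag}(b)V^+$ and $E=V\operatorname{diag}(a_\mu-1/c)V^+$. By (4),

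$$N:=A_0-I/c=E+Z'\Psi,$$

where $Z'$ has columns $P_{v_\mu}^\perp z_\mu$. By Appendix A, with probability $1-O(D^{-5})$,

- $\|E\|=o(1)$ and $\|\hat V\|=O(1)$;
- all $D$ singular values of $\sqrt D\,\Psi$ are of order one;
- $\|\Psi\|_F^2=\beta+o(1)$.

Condition on such a value of $\mathcal A$.

Choose $\hat u_j\in T_j$ successively so that $u_j\in\operatorname{span}(\hat u_{\le j})$ and the vectors $\Psi\hat u_j$ are orthonormal. If $u_j$ adds no new direction, use $g_j$ to extend the span. Define the $D\times3t$ matrix

$$Y=[\,g_1,\dots,g_t,\ \zeta_1,\dots,\zeta_t,\ N\hat u_1,\dots,N\hat u_t\,].$$

By induction, its range contains every $T_j$ and every $o_j$. For a small fixed $\delta>0$, let $\mathcal N$ be the event that

$$\|Y^\top Y/D-I\|\le\delta,\qquad \|Y^\top\Psi^\top\Psi Y-\beta I\|\le\delta,\qquad \text{each row of }\Psi Y\text{ has norm at most }\delta.$$

**Step 1: a Gaussian layer.** Let $\mathbb P_0$ be the law obtained by replacing $Z'$ with a standard Gaussian matrix $Z$. By Lemma 8(2), the interaction queries $Z$ adaptively on the orthonormal vectors $\Psi\hat u_j$. The answers are independent standard Gaussian vectors, independent of the $g_i$ and $\zeta_i$.

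The matrix $(\hat u_j)$ has norm $O(\sqrt D)$, and $\|E\|=o(1)$. So $Y$ is within $o(\sqrt D)$ of a standard Gaussian matrix. Gaussian concentration, with a union bound over the rows and over a net of size $e^{O(t)}$, gives

$$\mathbb P_0(\mathcal N^c)\le e^{-\kappa D}$$

for some $\kappa=\kappa(\delta)>0$ and all large $D$.

**Step 2: the true layer.** The law of $Z'$ is that of $Z$ given $\pi=0$, where $\pi=(\langle z_\mu,\hat v_\mu\rangle)_\mu\sim N(0,I_M)$.

Let $\Pi$ project onto the queries made so far. Under $\mathbb P_0$, given their answers, $\pi$ is Gaussian with covariance

$$\Sigma=I-\Pi\circ(\hat V^\top\hat V),$$

where $\circ$ is the entrywise product. Call $\Pi$ *spread* if $\|\hat V\|^2\max_\mu\Pi_{\mu\mu}\le1/2$. In that case, Schur's product inequality gives $0\preceq I-\Sigma\preceq I/2$. Also $\operatorname{Tr}(I-\Sigma)\le t$.

By Bayes' rule, the likelihood ratio of the answers is then

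$$\frac{p(\pi=0\mid\text{answers})}{p(\pi=0)}\le(\det\Sigma)^{-1/2}\le e^t.$$

Adaptivity does not affect this formula. Under either law, the density of the answers is a product of one-step Gaussian densities evaluated at the realized queries.

Stop just before the first query that would make $\Pi$ fail to be spread. On $\mathcal N$ we have $\Pi_{\mu\mu}\le\delta^2/(\beta-\delta)$, so for small $\delta$ no stop occurs. Applying the likelihood bound to the stopped interaction gives

$$\mathbb P(\mathcal N^c)\le e^{t-\kappa D}.$$

**Step 3: the ratio of distances.** Work on $\mathcal N$. Give the range of $Y$ the norm $\|Yx\|_*=\sqrt D\|x\|$, with its associated inner product. The ratio $\|\cdot\|^2/\|\cdot\|_*^2$ lies in $[1-\delta,1+\delta]$. For $u\in\operatorname{span}(\hat u_{\le t})$,

$$\|Nu\|_*^2=D\|\Psi u\|^2\ge(\beta-\delta)\|u\|_*^2. \tag{7}$$

Put $n_j=o_j-u_j/c=Nu_j+D^{-K}\zeta_j$. Since $u_i\in T_i$, we have $T_j=\operatorname{span}(g_{\le j},n_{<j})$. Every $n_i$ is $*$-orthogonal to every $g_k$.

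Choose coefficients $\xi_i$ so that $n=n_j-\sum_{i<j}\xi_in_i$ is $*$-orthogonal to $n_{<j}$. Then $n$ is $*$-orthogonal to $T_j$, and the $*$-distance from $o_j$ to $T_j$ is $\|n\|_*$.

Let $u=u_j-\sum_{i<j}\xi_iu_i\in T_j$. The vector $n-Nu$ lies in the span of the $\zeta_i$, so (7) gives $\|n\|_*^2\ge(\beta-\delta)\|u\|_*^2$. Moreover,

$$o_j-\sum_{i<j}\xi_io_i=u/c+n,$$

and the two terms on the right are $*$-orthogonal. Hence

$$\Big(\frac{d_j'}{d_j}\Big)^2\le\frac{1+\delta}{1-\delta}\Big(1+\frac1{c^2(\beta-\delta)}\Big).$$

As $\delta\downarrow0$, the right side tends to $1/(1-q_1)$. Lemma 9 completes the proof. ∎

## D Lower bound in Theorem 2

Condition on a sample in $\Omega$ and on the training randomness. Put

$$F=(f_j),\qquad G=(g_j),\qquad O=O_t,\qquad s=\sqrt{t+\log D}.$$

Each probabilistic estimate below fails with probability $O(D^{-4})$.

**Step 1: a volume identity.** Compute the volume spanned by all the $f_j$ and $o_j$ in two ways. Gram–Schmidt in the order $f_1,o_1,f_2,o_2,\dots$ gives $\prod_jd_j$. Taking the outputs first gives $\det(F^\top P_O^\perp F)^{1/2}\prod_jd_j'$. Thus

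$$\prod_j(d_j/d_j')^2=\det(F^\top P_O^\perp F)\ge(1-\|P_OF\|^2)^t. \tag{8}$$

**Step 2: replacing $F$ by $G$.** Let $B$ be the orthonormal basis produced by the first ordering. By Lemma 8(1),

$$G=B\,\Xi+F\operatorname{diag}(\ell_j).$$

Here $\ell_j^2\sim\chi^2_{D-2j+2}$. Column $j$ of $\Xi$ has $2j-2$ standard Gaussian entries followed by zeros, and all these entries are independent. Hence $\|G-\sqrt DF\|\le Cs$.

**Step 3: the part of $G$ that the layer reads.** Let $\Pi$ project onto the span of the columns of $W$ and the noises. It is independent of $G$, its range contains $O$, and

$$\|\Pi P_V\|_F^2\le\operatorname{Tr}(P_WP_V)+t.$$

Chevet's inequality states that $\mathbb E\|JG\|\le\|J\|_F+\|J\|\sqrt t$ for a fixed matrix $J$. Together with Gaussian concentration, it gives

$$\|P_OP_VG\|\le\|\Pi P_VG\|\le\sqrt{\operatorname{Tr}(P_WP_V)}+Cs.$$

**Step 4: the part that it does not read.** Let $H=P_V^\perp G$, which is independent of $P_VG$. The layer depends on $u_j$ only through $P_Vu_j$. By Lemma 8(2) and induction, $o_j$ is therefore a function of

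$$H^\top H,\qquad H^\top o_1,\ \dots,\ H^\top o_{j-1},$$

and variables independent of $H$.

Orthonormalize the vectors $P_V^\perp o_j$ to obtain the columns of a matrix $Q$. Given $H^\top H$, the matrix $H$ is a Haar rotation of a fixed matrix within the range of $P_V^\perp$. The columns of $Q$ are adaptive queries to this rotation. By (H), $Q^\top H$ has the same law as it would for fixed $Q$, namely that of a $t\times t$ standard Gaussian matrix. Therefore

$$\|P_OH\|\le\|Q^\top H\|\le Cs.$$

Steps 2–4 and Lemma 7(2) give

$$\|P_OF\|\le(1+o(1))\sqrt{q_2}+Cs/\sqrt D=(1+o(1))\sqrt{q_2},$$

because $s^2=o(M)$. Now apply (8) and Lemma 9. ∎

## E Upper bounds in Theorems 1 and 2, and proof of Theorem 3

Put $\bar a=\operatorname{Tr}A/D$ and $\bar b=\|A\|_F^2/D$. For Haar $U$, we have $\mathbb E\,U^\top AU=\bar aI$ and $\mathbb E\,U^\top A^\top AU=\bar bI$. Thus, for fixed vectors $e$ and $g$,

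$$\mathbb E\|e-\gamma U^\top AUg\|^2=\|e\|^2-2\gamma\bar a\langle e,g\rangle+\gamma^2\bar b\|g\|^2. \tag{9}$$

**Proof of Theorem 3.** Take $\gamma=\bar a/\bar b$ and $g=Se/\bar s$ in (9). The right side becomes $(1-q)\|e\|^2+q\|e-g\|^2$, which is (3). For $\alpha>1$, the extreme eigenvalues of $S$ converge to $(\sqrt\alpha\pm1)^2$. Hence

$$\Big\|I-\frac S{\alpha+1}\Big\|^2\to\frac{4\alpha}{(\alpha+1)^2}=1-\Big(\frac{\alpha-1}{\alpha+1}\Big)^2. \qquad ∎$$

**The optimal strategy.** The seed contains independent Haar matrices $U_j$. Starting from $\hat w_0=0$, the writer and reader use

$$u_j=s_jU_j(\bar w-\hat w_{j-1}),\qquad \hat w_j=\hat w_{j-1}+\frac\gamma{s_j}U_j^\top o_j.$$

Take $\gamma=cq_1$ for Theorem 1, and $\gamma=1$ for either layer in Theorem 2. By Lemma 7, uniformly on $\Omega$,

$$1-2\gamma\bar a+\gamma^2\bar b+\gamma^2D^{1-3K}\le r$$

for a deterministic $r=1-(1-o(1))q$, where $q$ is $q_1$ or $q_2$.

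Set $B_j=\min(L,D)\,r^j$ and $s_j^2=D^K/B_{j-1}$. The noise at call $j$ adds $\gamma^2D^{1-3K}B_{j-1}$ to the expected squared error. Formula (9) with $g=e$ then gives, by induction,

$$\mathbb E\|\bar w-\hat w_j\|^2\le B_j,\qquad \mathbb E\|u_j\|^2\le D^K.$$

Thus $\mathcal E_t-\mathcal E_B\le(1-\mathcal E_B)r^t$, which completes Theorems 1 and 2. ∎

## F Proof of Proposition 4

For fixed $g$, rotational invariance gives

$$\mathbb E\,(U^\top AUg)(U^\top AUg)^\top=\theta\,gg^\top+(\bar b-\theta)\frac{\|g\|^2}DI.$$

Testing against $g$ shows that $\theta=\mathbb E\langle x,Ax\rangle^2+o(1)=c^{-2}+o(1)$, where $x$ is a uniform unit vector.

Put $\bar s=\alpha c$ and $\rho=c^2\beta$. Let $\mu_\alpha$ be the Marchenko–Pastur limit of the spectrum of $S$. It is supported in $[0,2\bar s]$, and its only possible atom is at zero, with mass $\mathcal E_B$.

By induction, $\mathbb E[e_te_t^\top\mid S,A]$ is a polynomial in $S$. It converges to the polynomial $p_t$ given by $p_0=1$ and

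$$p_{t+1}(s)=(1-s/\bar s)^2p_t(s)+m_t,\qquad m_t=\rho\int(s/\bar s)^2p_t\,d\mu_\alpha.$$

Define

$$h_t=\int(1-s/\bar s)^{2t}d\mu_\alpha,\qquad k_t=\rho\int(s/\bar s)^2(1-s/\bar s)^{2t}d\mu_\alpha.$$

Unrolling the recursion gives

$$m_t=k_t+\sum_{j<t}k_{t-1-j}m_j,\qquad \lim_D\mathcal E_t=h_t+\sum_{j<t}h_{t-1-j}m_j.$$

We have $h_t\to\mathcal E_B$ and $\sum_tk_t=\rho x$, where $x=\int\frac{s}{2\bar s-s}\,d\mu_\alpha$. By the Marchenko–Pastur equation, $x$ is the smaller root of

$$x^2-(\alpha+1+2\sigma^2)x+\alpha=0.$$

Thus $\rho x=(\tau_{\rm rot}-1)/(\tau-1)$.

If $\rho x<1$, then $\sum_tm_t=\rho x/(1-\rho x)$. Dominated convergence gives the limit $\mathcal E_B/(1-\rho x)$, as claimed. If $\rho x>1$, the renewal theorem shows that $m_t$ grows exponentially, and $\lim_D\mathcal E_{t+1}\ge m_t$.

Finally, the quadratic takes the value $-\sigma^2(\alpha+1+\sigma^2)\le0$ at $1+\sigma^2$. Its larger root $\alpha/x$ is therefore at least $1+\sigma^2$, which is the inequality $\tau_{\rm rot}\le2$. ∎
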